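# How Sharp Is the Collapse Threshold? Re-entrant Stability in Memory-Dominated Trust–Controversy Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lai, Liang, and Huang model public trust in AI by coupling Friedkin–Johnsen opinion dynamics to a Hawkes-type controversy intensity. In their experiments, stability ends at a single threshold in memory strength. We show that such a threshold need not exist, and we determine how accurate the best threshold can be. Consider $n\ge3$ agents with negative reactivities, susceptibilities at most $M$, and couplings at most $q$, in the memory-dominated regime $\varepsilon=q/(1-M)^2<1/4$. In the worst case, the best threshold chosen with full knowledge of the system misclassifies a set of memory strengths of length

$$\Theta\!\left(\frac{q}{1-M}\cdot\frac{\varepsilon^{1/(n-2)}}{\min\{n,\log(1/\varepsilon)\}}\right).$$

The constants are absolute for $M\ge1/2$ and otherwise depend only on $M$. For unrestricted population size, knowing the system therefore improves the topology-uniform resolution $q/(1-M)$ by a logarithmic factor and no more. The lower bound uses a directed chain in which one agent has a different reactivity. The upper bound uses potential theory and an eigenvalue perturbation estimate with exponent $1/(n-1)$ in place of the classical $1/n$.

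## 1 Introduction

A stability criterion is easiest to use when it reduces to a threshold: a system recovers from shocks while one parameter stays below a critical value, and fails to recover above it. In the trust–controversy model of Lai, Liang, and Huang (2026), the natural parameter is the *memory strength* $c=\gamma+\beta$, the sum of memory persistence and event self-excitation.

Two of their results support this picture. Their sweeps in $\beta$ and $\gamma$ each find one stability boundary, from which they conclude that both parameters narrow the stable regime. Their Theorem S1 shows that, when memory dominates, the spectral radius is close to $c$ for every influence network. This leaves stability undecided in a band around $c=1$ whose width is of order $q/(1-M)$.

One would expect this band to reflect only ignorance of the network, and to shrink to a point once the network is known. We show that it need not. A fixed system can lose stability as $c$ increases and later regain it, which we call *re-entrance*. No threshold describes such a system exactly.

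Our contributions, all for negative reactivities in the memory-dominated regime, are as follows.

- We construct re-entrant systems for every $n\ge3$. For fixed $M$, order $\log(1/q)$ agents suffice to make stability return a constant fraction of the band after it is first lost (Theorem 1).
- We prove matching bounds, for all networks, on how late stability can return and how long it can last (Theorem 2).
- We deduce the worst-case error of the best threshold up to constant factors, uniformly in $n$ and $q$ (Corollary 3).
- We show that an exact threshold does exist if the network is reversible, if all reactivities are equal, or if $n\le2$ (Proposition 4).

## 2 Related Work

### 2.1 Coupled Trust–Event Dynamics

The model combines the opinion dynamics of Friedkin and Johnsen (1990) with a discrete mean-intensity version of the process of Hawkes (1971). The closest earlier result is Theorem S1 of Lai, Liang, and Huang (2026). It states that $c-M>2\sqrt q$ implies $|\rho-c|\le 2q/(c-M)$ for every row-stochastic network, where $\rho$ is the spectral radius of the Jacobian. Our results concern the values of $c$ that this estimate leaves undecided.

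### 2.2 Disconnected Stability Sets

Disconnected stability sets are familiar in control theory (Gryazina, Polyak, and Tremba 2008). Hershkowitz and Schneider (1990) bound the number of inertia changes along a line of matrices. Duan, Chen, and Huang (2007) construct matrix pencils with arbitrarily many stable intervals. Bu, Mesbahi, and Mesbahi (2019) bound the number of stabilizing intervals for scalar output feedback.

These works count intervals. We ask for their length and position when the parameter moves every critical eigenvalue outward, apart from a small coupling term. We know of no earlier sharp bounds for this question. The mechanism behind our examples is a small heterogeneity acting near a multiple eigenvalue. It also underlies Turing instabilities with nearly equal diffusion coefficients (Pearson and Horsthemke 1989).

### 2.3 Spectral Tools

We use the subharmonicity of the spectral radius (Vesentini 1968) and standard facts about logarithmic capacity (Ransford 1995). The monotone iteration in Appendix A comes from matrix-analytic probability (Neuts 1981). Appendix B refines the determinant argument behind the classical $1/n$ perturbation bound (Elsner 1985), using log-convexity in the manner of Kingman (1961). The graph in Appendix D is that of the winning-streak Markov chain (Levin, Peres, and Wilmer 2009), with different weights.

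## 3 Model

### 3.1 Coupled Update

Deviations of trust and controversy memory from equilibrium evolve under

$$J(c)=\begin{bmatrix}AW&B\\ \alpha I&cI\end{bmatrix},\qquad c=\gamma+\beta .$$

Here $W$ is row-stochastic, $A=\operatorname{diag}(a_i)$ contains the susceptibilities, $B=\operatorname{diag}(b_i)$ contains the reactivities, and $\alpha>0$. Put $P=AW$ and $Q=-\alpha B=\operatorname{diag}(q_i)$. Then

$$\det(\lambda I-J(c))=\det\big((\lambda-c)(\lambda I-P)+Q\big).\tag{1}$$

**Assumptions.** An *$(n,M,q)$-system* is a pair $(P,Q)$ of size $n$ satisfying the following.

**A1 (Bounded Susceptibility).** $P$ is nonnegative, with row sums in $(0,M]$, where $M<1$.

**A2 (Negative Reactivity).** $0<q_i\le q$ for every $i$.

**A3 (Memory Dominance).** $1-M>2\sqrt q$.

A2 is the sign convention in the experiments of Lai, Liang, and Huang. A3 is the premise of their Theorem S1 at $c=1$.

### 3.2 Thresholds and Re-entrance

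Logarithms are natural, $\|\cdot\|$ is the maximum-row-sum norm, and $|E|$ is the Lebesgue measure of a set $E$.

| Symbol | Description |
|---|---|
| $m=1-M$ | Susceptibility margin |
| $\delta=q/m$ | Scale of the undecided band |
| $\varepsilon=q/m^2<1/4$ | Dimensionless coupling |
| $\mathcal S=\{c>0:\rho(J(c))<1\}$ | Stable set |
| $c_-=\min\big((0,\infty)\setminus\mathcal S\big)$ | First loss of stability |
| $c_+=\sup\mathcal S$ | Final loss of stability |
| $\ell=\delta\,\varepsilon^{1/(n-2)}$ | Re-entrance scale, for $n\ge3$ |
| $h=\min\{n,\log(1/\varepsilon)\}$ | Effective population size |

We call a system unstable at $c$ if $\rho(J(c))\ge1$. Its *threshold error* is

$$\operatorname{err}=\inf_{c^\star>0}\big|\mathcal S\,\triangle\,(0,c^\star)\big|.$$

The threshold $c^\star$ may depend on the entire system.

## 4 Theoretical Analysis

### 4.1 The Undecided Band

A null vector of the matrix on the right of (1) gives $(|\lambda|-M)|\lambda-c|\le q$. Hence any eigenvalue with $|\lambda|\ge1$ satisfies $|\lambda-c|\le\delta$, and the system is stable for $0<c<1-\delta$.

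For $c>1+\delta$ no eigenvalue lies on the unit circle. The trace gives $\rho(J(c))\ge c/2$, so by continuity the system is unstable for all such $c$. Consequently

$$1-\delta\le c_-\le c_+\le1+\delta,\qquad \rho(J(c_\pm))=1.\tag{2}$$

### 4.2 Re-entrance Analysis

> **Theorem 1 (Re-entrant Networks).** There is $\kappa>0$, depending only on $\min\{M,1/2\}$, with the following property. For all $n\ge3$, $0<\varepsilon<1/4$ and $1\le\tau\le h$, some $(n,M,q)$-system is
>
> - unstable throughout an interval of length at least $\kappa\,\tau\ell/h$, and
> - stable throughout a later interval of length at least $\kappa\,e^{-\tau}\ell/h$.
>
> All its agents but one have the same reactivity.

> **Theorem 2 (Limits of Re-entrance).** There is an absolute constant $C$ such that every $(n,M,q)$-system with $n\ge3$ satisfies $c_+-c_-\le C\ell$ and
>
> $$\big|\mathcal S\cap(c_-+\tau\ell/h,\ \infty)\big|\le C\,e^{-\tau/C}\,\ell/h\qquad\text{for all }\tau\ge0.$$

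Theorem 1 is proved in Appendix D. The construction makes $k$ eigenvalues coincide just inside the unit circle at some value $c_0$. Decreasing $c$ by $\eta$ moves their center inward by about $\eta$. For fixed $M$, it also splits them by an amount of order $q\eta^{1/k}$. The splitting wins until $\eta$ reaches order $q^{k/(k-1)}$, and $n$ agents permit $k=n-1$.

Theorem 2 is proved in Appendices A–C. Nonnegativity rules out the faster splitting that $k=n$ would give. Subharmonicity then shows that a deep dip in the spectral radius must be narrow.

> **Corollary 3 (Optimal Threshold Accuracy).** For $n\ge3$, taking suprema over all $(n,M,q)$-systems,
>
> $$\sup\,(c_+-c_-)=\Theta(\ell),\qquad \sup\operatorname{err}=\Theta(\ell/h).$$
>
> If the suprema also run over $n$, they are $\Theta(\delta)$ and $\Theta(\delta/\log(1/\varepsilon))$. Both orders are attained whenever $n\ge\log(1/\varepsilon)+2$. All constants depend only on $\min\{M,1/2\}$.

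**Proof.** The upper bounds follow from Theorem 2 with $\tau=0$ and $c^\star=c_-$. Theorem 1 with $\tau=h$ gives $c_+-c_-\ge\kappa\ell$. With $\tau=1$, every threshold misclassifies one of its two intervals, so $\operatorname{err}\ge\kappa\ell/(eh)$.

Put $L=\log(1/\varepsilon)$. For $n\le L$ we have $\ell/h\le\delta e^{-L/n}/n\le\delta/L$, and the same bound is immediate for $n>L$. For $n\ge L+2$ we have $\ell\ge\delta/e$ and $h=L$. Systems with $n\le2$ contribute zero, by Proposition 4 below. ∎

### 4.3 When an Exact Threshold Exists

Call $W$ *reversible* if $\pi_iW_{ij}=\pi_jW_{ji}$ for some positive vector $\pi$.

> **Proposition 4.** Under A1–A3, $\mathcal S$ is an interval $(0,c^\star)$ if $W$ is reversible, if all reactivities are equal, or if $n\le2$. In the reversible case, $c^\star-1$ is the smallest eigenvalue of $Q(I-P)^{-1}$.

The proof is in Appendix E. In particular, the systems $(MI,qI)$ and $(MI,qI/2)$ have thresholds $1+\delta$ and $1+\delta/2$. Together with (2), this shows that the best threshold depending only on $(n,M,q)$ has worst-case error $\Theta(\delta)$.

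## 5 A Three-Agent Example

### 5.1 Setup

Re-entrance occurs within the ranges of $\alpha$, $a_i$ and $b_i$ used by Lai, Liang, and Huang. Take $\alpha=0.05$, $B=\operatorname{diag}(-0.04,-0.02,-0.02)$ and

$$P=\begin{bmatrix}0&a_1&0\\0&0.8&0.1\\0.1&0&0.8\end{bmatrix},\qquad a_1=0.8 .$$

Then $M=0.9$, $q=0.002$ and $\varepsilon=0.2$. With $s=0.001/(c-\lambda)$, the eigenvalue equation is

$$\Psi(\lambda,s):=(\lambda-2s)(\lambda-0.8-s)^2-0.01a_1=0.$$

### 5.2 Observations

At $c=1.0025$, the point $(\lambda,s)=(1,0.4)$ is a solution. There $\Psi_\lambda=-0.04$, $\Psi_s=0$ and $\Psi_{ss}=-1.2$. The nearby solutions therefore satisfy

$$\lambda=1-15(s-0.4)^2+O(|s-0.4|^3),$$

and $c=\lambda+0.001/s$ is locally strictly monotone along this branch.

At the same value of $c$, the signs of $\Psi$ at $\lambda=0,\ 0.5025,\ 0.8025,\ 0.9825,\ 0.9975$ and just below $1$ are $-,+,-,+,-,+$. So the other five eigenvalues lie in $(0,1)$.

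The system is thus stable just below and just above $c=1.0025$, but not at that value. Lowering $a_1$ slightly moves the critical eigenvalue above $1$, while a fixed stable value on each side remains stable. This opens an unstable interval between two stable ones.

## 6 Discussion

### 6.1 Three Structural Implications

**Implication 1: Stronger memory can restore stability.** The monotone behavior seen in the original experiments does not follow from memory dominance. It can fail at arbitrarily weak coupling. Failure requires both a non-reversible network and unequal reactivities.

**Implication 2: Full knowledge of the system is worth a logarithmic factor.** For unrestricted populations, it lowers the worst-case error of a threshold from order $\delta$ to order $\delta/\log(1/\varepsilon)$. No refinement of Theorem S1 that outputs one threshold can do better.

**Implication 3: Small populations understate the worst case.** For fixed $M$, the worst-case error has order $q^2$ with three agents, $q^{4/3}$ with five, and $q^{9/8}$ with ten. It reaches order $q/\log(1/q)$ with logarithmically many agents.

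### 6.2 Limitations

The results concern worst cases and say nothing about how often re-entrance occurs in sampled networks. The constants are not optimized, and our value of $\kappa$ is very small. The examples use self-weights, which Theorem S1 permits but the original baseline simulations exclude. We analyze the spectral criterion without imposing the interpretive trust range $(0,2)$.

### 6.3 Future Directions

The leading constant in Corollary 3 remains open, as does its dependence on $M$ as $M\to0$. The regime $\varepsilon\ge1/4$ needs other methods, because the trust and memory eigenvalues need not separate.

## Appendix A: Reduction to the Memory Modes

> **Lemma A.** Suppose $\varepsilon\le1/100$ and put $\bar c=1-m/2$. There is a series $X(c)=\sum_{j\ge1}X_jc^{-j}$ with nonnegative matrix coefficients that converges for complex $|c|\ge\bar c$. On that set, $\|X(c)\|\le3\delta$ and
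>
> $$\det(\lambda I-J(c))=\det(\lambda I-P-X(c))\,\det((\lambda-c)I+X(c)).$$
>
> The $n$ roots of the first factor have modulus at most $M+3\delta$, and $\rho(J(c))=\rho(cI-X(c))$.

**Proof.** Iterate $X\mapsto(cI-P)^{-1}(Q+X^2)$ from $X=0$. The iterates are series in $1/c$ with nonnegative coefficients, and they increase coefficientwise. At $c=\bar c$ their norms stay below $3\delta$, since

$$(2/m)(q+9\delta^2)=2\delta(1+9\varepsilon)\le3\delta .$$

Monotone convergence gives a series with the stated bound that solves $(cI-P)X=Q+X^2$. Hence

$$(\lambda I-P-X)\big((\lambda-c)I+X\big)=(\lambda-c)(\lambda I-P)+Q,$$

and (1) gives the factorization. The roots of the second factor have modulus at least $\bar c-3\delta>M+3\delta$. ∎

For $|c|>\bar c$, define

$$u(c)=\log\rho\big(I-X(c)/c\big)=\log\rho(J(c))-\log|c|.$$

Vesentini's theorem states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Thus $u$ is subharmonic. It is also continuous, since $\|X(c)/c\|\le6\delta\le0.06$.

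## Appendix B: Eigenvalue Perturbation with Exponent $1/(n-1)$

> **Lemma B.** There is an absolute constant $C_1\ge1$ such that the following holds for $n\ge3$ and $\varepsilon\le1/100$. If $c_0\in[1-\delta,1+\delta]$ and $c\in\mathbb C$ satisfies $|c-c_0|\le m/8$, then
>
> $$u(c)-u(c_0)\le C_1\,\delta\,\big(|c-c_0|/m\big)^{1/(n-1)}.$$

**Proof.** Let $x$ be an eigenvalue of $X(c)$ with $u(c)=\log|1-x/c|$. Let $y_1=\rho(Y),y_2,\dots,y_n$ be the eigenvalues of the nonnegative matrix $Y=X(c_0)$. Put

$$d=\min_j|x-y_j|,\qquad D=\max_j|x-y_j|\le6\delta .$$

We first bound $d$, and may assume $d>0$.

**Step 1: Choose a norm.** The vector $v=((y_1+D)I-Y)^{-1}\mathbf 1$ is positive and satisfies $Yv\le(y_1+D)v$. Define

$$\|Z\|_v=\max_i\sum_j|Z_{ij}|\sqrt{v_j/v_i}.$$

This is the row-sum norm after a diagonal similarity.

If $|z-c_0|\le m/8$, then $|z|\ge(c_0+\bar c)/2\ge\sqrt{c_0\bar c}$. Cauchy–Schwarz applied to the series gives $|X(z)_{ij}|\le\sqrt{Y_{ij}X(\bar c)_{ij}}$. Applying it again along each row gives

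$$\|X(z)\|_v\le\sqrt{(y_1+D)\,3\delta}\le6\delta .$$

The Schwarz lemma and the triangle inequality now yield

$$\|X(c)-Y\|_v\le96\,\delta\,|c-c_0|/m,\qquad\|xI-Y\|_v\le9\delta.\tag{B.1}$$

**Step 2: A clustered nonnegative matrix is nearly scalar.** Every diagonal entry satisfies $Y_{ii}\le y_1$, and

$$\sum_i(y_1-Y_{ii})=\sum_j(y_1-y_j)\le2(n-1)D.$$

So $e_i:=y_1+D-Y_{ii}$ satisfies $e_i\le\min\{2nD,9\delta\}$. On the diagonal, $|x-Y_{ii}|\le e_i\le3\sqrt{\delta e_i}$. Off the diagonal, $\sum_{j\ne i}Y_{ij}v_j/v_i\le e_i$, so Cauchy–Schwarz gives

$$\sum_{j\ne i}Y_{ij}\sqrt{v_j/v_i}\le\sqrt{3\delta e_i}.$$

Adding the two bounds,

$$\|xI-Y\|_v\le7\sqrt{n\delta D}.\tag{B.2}$$

**Step 3: Bound the determinant.** If $N-Z$ is singular, then

$$|\det N|\le2^n\|N\|^{n-1}\|Z\|.$$

To see this, assume $N,Z\ne0$ and take a null vector $w$ of $N-Z$ with $w_i=1=\|w\|_\infty$. Replacing column $i$ of $N$ by $Nw=Zw$ preserves the determinant. Multiplying that column by $\|N\|/\|Z\|$ then produces a matrix of norm at most $2\|N\|$. Its determinant has modulus at most $(2\|N\|)^n$, which proves the inequality.

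Apply it in the norm $\|\cdot\|_v$, with $N=xI-Y$ and $Z=X(c)-Y$. Use (B.2) for two factors of $\|N\|_v$ and (B.1) for the rest:

$$d^{n-1}D\le|\det N|\le2^n(9\delta)^{n-3}\cdot49n\delta D\cdot96\,\delta\,|c-c_0|/m .$$

Cancelling $D$ gives $d\le C\delta(|c-c_0|/m)^{1/(n-1)}$ with $C$ absolute.

**Step 4: Return to $u$.** The nearest $y_j$ satisfies $|x/c-y_j/c_0|\le2d+12\delta|c-c_0|$. The function $\log|1-z|$ is $2$-Lipschitz on $|z|\le0.06$, and $u(c_0)\ge\log|1-y_j/c_0|$. Since $|c-c_0|\le(|c-c_0|/m)^{1/(n-1)}$, the lemma follows. ∎

## Appendix C: Proof of the Upper Bound

> **Lemma C.** Let $V$ be continuous on $|z|\le R$ and subharmonic inside, with $V(0)=0$ and $V\le K$. Let $0<r\le R/2$, and let $E\subset(0,r)$ be an open set on which $V(y)\le-y$. Put $\xi=(K+r)/\log(R/r)$. Then
>
> $$|E\cap(s,\infty)|\le16\,\xi\,e^{-s/(2\xi)}\qquad(s\ge0).$$

**Proof.** Fix $0<s<r$. Let $F\subset E\cap[s,2s]$ be a nonempty finite union of nondegenerate closed intervals, with equilibrium probability measure $\nu$. We use two standard facts (Ransford 1995, Chapters 3–5). First, the function

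$$G(z)=\int\log|z-y|\,d\nu(y)-\log\operatorname{cap}F$$

is continuous, harmonic off $F$, and zero on $F$. Second, $|F|/4\le\operatorname{cap}F\le\operatorname{cap}[0,r]=r/4$.

On $|z|=R$ we have $G\ge\log(4(R-r)/r)\ge\log(R/r)$. Hence $V+s-\xi G\le0$ on that circle and on $F$. The maximum principle, evaluated at $0$, gives

$$s\le\xi G(0)\le\xi\log(8s/|F|).$$

Taking the supremum over $F$,

$$|E\cap[s,2s]|\le8se^{-s/\xi}\le16\int_{s/2}^{s}e^{-y/\xi}\,dy .$$

This is trivially true for $s\ge r$ as well. Summing over $s,2s,4s,\dots$ proves the claim for $s>0$, and $s=0$ follows by taking a limit. ∎

**Proof of Theorem 2.** Let $\varepsilon_1\le1/100$ be a sufficiently small absolute constant. Suppose first that $\varepsilon\le\varepsilon_1$.

**Step 1: The span.** Put $w=c_+-c_-\le2\delta$. By (2) and Lemma B with base point $c_+$,

$$w/2\le\log(c_+/c_-)=u(c_-)-u(c_+)\le C_1\delta(w/m)^{1/(n-1)}.$$

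Since $\ell=m\varepsilon^{(n-1)/(n-2)}$, this gives $w\le r:=4C_1^2\ell$.

**Step 2: The stable length.** Put $R=re^{h/2}$. Then $R\ge2r$, and $R\le4C_1^2m\sqrt\varepsilon\le m/8$ by the choice of $\varepsilon_1$. Define

$$V(z)=2\big(u(c_-+z)-u(c_-)\big),\qquad E=\{y>0:c_-+y\in\mathcal S\}\subset(0,r).$$

For $y\in E$ we have $V(y)<-2\log(1+y/c_-)\le-y$. Lemma B and the identity $\delta(\ell/m)^{1/(n-1)}=\ell$ show that, on $|z|\le R$,

$$V(z)\le2C_1\ell\,\big(4C_1^2e^{h/2}\big)^{1/(n-1)}.$$

The right side is $O(\ell)$ because $h\le n$. Lemma C therefore applies with $\xi=O(\ell/h)$. Taking $s=\tau\ell/h$ gives the stated bound.

**Step 3: The remaining couplings.** If $\varepsilon_1<\varepsilon<1/4$, then $\ell\ge\varepsilon_1\delta$ and $1<h\le\log(1/\varepsilon_1)$. By (2), $c_+-c_-\le C_2\ell/h$ for an absolute constant $C_2$. The set in Theorem 2 then has length at most $C_2\ell/h$ and is empty for $\tau\ge C_2$. Enlarging $C$ completes the proof. ∎

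## Appendix D: Construction of Re-entrant Networks

> **Lemma D.** Fix $0<a\le1/6$, and put $g=a/16$ and $\eta_0=(g/48)^2$. There is $p_0=p_0(a)\in(0,1/8]$ with the following property. Let $0<p\le p_0$, let $k$ be an integer with $2\le k\le\log(1/p)$, and let $n\ge k+1$ and $1\le\tau\le k$. Put
>
> $$\eta=\eta_0\,(\tau/k)\,p^{k/(k-1)}.$$
>
> Then there are an $(n,3a,2p)$-system, with all but one $q_i$ equal, and a number $c_0>1$ such that:
>
> 1. $J(c)$ has a real eigenvalue at least $1$ for $c\in[c_0-2\eta,\ c_0-\eta]$.
> 2. $\rho(J(c))<1$ for $c\in[c_0-\eta e^{-\tau}/9,\ c_0]$.

**Proof.** Implied constants depend only on $a$. We take $p_0$ small enough for the estimates below, noting that $pk^2\le p\log^2(1/p)\to0$. Set

$$r_1=g(\eta/3)^{1/k},\qquad c_0=1+\frac{p}{1+r_1}+2\eta,\qquad \mathcal I=[c_0-2\eta,c_0]\subset[1,1+2p].$$

**Step 1: A spectral coordinate.** For complex $|\zeta|\le1/2$ and $|c-1|\le1/4$, let $w$ be the small root of $w(c-\zeta-w)=p$, and put $\lambda(\zeta,c)=c-w$. This function is holomorphic and is real for real arguments. It satisfies

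$$\lambda=c-\frac p{c-\zeta}+O(p^2),\qquad \lambda-\frac p{c-\lambda}=\zeta.\tag{D.1}$$

The second identity shows that $\lambda$ is injective in $\zeta$.

For $|\zeta|\le1/3$ and $c\in\mathcal I$, Cauchy's estimates let us differentiate the expansion. We obtain $\lambda=1+O(p)$ and $\partial_c\lambda=1+O(p)$. For real $\zeta$ in this range,

$$\partial_\zeta\lambda\le-p/2,\qquad0<\partial_c\lambda\le2.\tag{D.2}$$

By the choice of $c_0$, we have $\lambda(-r_1,c_0-2\eta)=1$.

We also claim that

$$|\lambda(\zeta,c)|\le\lambda(-|\zeta|,c)\qquad(|\zeta|\le a/4,\ c\in\mathcal I).\tag{D.3}$$

Put $f(\zeta)=\log\lambda(\zeta,c)$. On this disk,

$$(\zeta f')'=-\frac{p\,(c+\zeta)}{c\,(c-\zeta)^3}+O(p^2)$$

has negative real part. Integrating vertically from the real axis gives $\operatorname{Im}(\zeta f')<0$ for $\operatorname{Im}\zeta>0$. Hence $\partial_\phi\operatorname{Re}f(re^{i\phi})=-\operatorname{Im}(\zeta f')>0$ for $0<\phi<\pi$. Conjugate symmetry now gives (D.3).

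**Step 2: The network.** Put $\sigma=(-1)^{k+1}$ and $\theta=1/(1-\sigma a)$, and define

$$\psi(\zeta,c)=\frac1{a-\zeta+\sigma a(\lambda(\zeta,c)-1)},\qquad\psi(\zeta,c_0)=\sum_{j\ge0}\nu_j\zeta^j .$$

The coefficients $\nu_j$ are real. On $|\zeta|\le a(1-1/k)$ we have $\psi=1/(a-\zeta)+O(pk^2)$. Since $(1-1/k)^{-j}\le e$ for $j<k$, Cauchy's estimate gives $a^{j+1}\nu_j=1+O(pk^2)$ for those $j$. Also $|\psi|\le3/a$ on $|\zeta|\le a/2$. Thus

$$0<\nu_j\le2a^{-j-1}\quad(j<k),\qquad|\nu_j|\le(3/a)(2/a)^j\quad(j\ge0).\tag{D.4}$$

Define the system as follows, with all other entries of $P$ equal to zero:

$$\begin{aligned}
&P_{i,i+1}=g,&&P_{i1}=ag^{k-i+1}\nu_{k-i},&&q_i=p&&(1\le i\le k),\\
&P_{k+1,1}=\theta a,&&P_{k+1,k+1}=(1-\sigma)\theta a,&&q_{k+1}=\theta p,\\
&P_{ii}=a,&&&&q_i=p&&(i>k+1).
\end{aligned}$$

All entries are nonnegative. The first $k$ row sums are at most $3g$, and row $k+1$ sums to $a/(1-a)$ or $3a/(1+a)$. Since $\theta\le6/5$, this is an $(n,3a,2p)$-system.

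**Step 3: The characteristic equation.** Put $\lambda=\lambda(\zeta,c)$ and divide the matrix on the right of (1) by $\lambda-c$. The result is $\lambda I-Q/(c-\lambda)-P$. By (D.1), it agrees with $\zeta I-P$ except in position $(k+1,k+1)$, where its entry is

$$\lambda-\theta(\lambda-\zeta)-(1-\sigma)\theta a=-\theta/\psi .$$

Its leading $k\times k$ minor is

$$U(\zeta)=\zeta^k-\sum_{i=1}^kg^{i-1}P_{i1}\zeta^{k-i}=\zeta^k-ag^k\sum_{j<k}\nu_j\zeta^j .$$

Expanding along row $k+1$ gives

$$\det(\lambda I-J(c))=-\theta(\lambda-c)^n(\zeta-a)^{n-k-1}\,\Phi(\zeta,c),\tag{D.5}$$

$$\Phi(\zeta,c)=\big(a-\zeta+\sigma a(\lambda-1)\big)U(\zeta)+ag^k .$$

**Step 4: The roots near zero.** Let $|\zeta|\le a/4$ and $c\in\mathcal I$. By (D.4),

$$U(\zeta)=\zeta^k(1+\Delta(\zeta))-ag^k\psi(\zeta,c_0),\qquad|\Delta|\le6\cdot8^{-k}<1/10,$$

where $\Delta(\zeta)=ag^k\sum_{j\ge k}\nu_j\zeta^{j-k}$. Moreover,

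$$\psi(\zeta,c)-\psi(\zeta,c_0)=\sigma a\,\psi(\zeta,c)\,\psi(\zeta,c_0)\,(c_0-c)\,(1+O(p)),$$

where the last factor is the average of $\partial_c\lambda$ over $[c,c_0]$.

The equation $\Phi=0$ is equivalent to $U+ag^k\psi(\zeta,c)=0$. Since $-\sigma=(-1)^k$, it is also equivalent, with multiplicities, to

$$(-\zeta)^k=g^k(c_0-c)\,\Gamma(\zeta,c),\qquad\Gamma=\frac{1+O(p)}{(1-\zeta/a)^2(1+\Delta)}.\tag{D.6}$$

The function $\Gamma$ is holomorphic in $\zeta$, is positive for real $\zeta$, and satisfies $1/3\le|\Gamma|\le3$.

By Rouché's theorem on $|\zeta|=a/4=4g$, equation (D.6) has exactly $k$ roots in the disk. Each satisfies $|\zeta|\le g(3(c_0-c))^{1/k}$. For $c<c_0$, the intermediate value theorem on $[-a/4,0]$ gives a real root $-r$, and (D.6) forces

$$r\ge g\big((c_0-c)/3\big)^{1/k}.\tag{D.7}$$

**Step 5: The other eigenvalues.** For real $\zeta\ge a/2$, (D.4) gives

$$U(\zeta)\ge(1-4\cdot8^{-k})\zeta^k\ge\zeta^k/2 .$$

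Hence $\Phi(a/2,c)>0>\Phi(2a,c)$, and $\Phi$ has a root in $(a/2,2a)$. Equation (D.5) supplies $n-k-1$ further roots at $\zeta=a$. By (D.2), all these roots give positive eigenvalues smaller than $\lambda(0,c)$.

We have found $n$ eigenvalues of the form $1+O(p)$, counted with multiplicity. By Lemma A, the other $n$ have modulus at most $1/2+O(p)$. Using (D.3), we conclude that

$$\rho(J(c))\le\lambda\big(-g(3(c_0-c))^{1/k},\,c\big)\qquad(c\in\mathcal I).\tag{D.8}$$

**Step 6: The two intervals.** If $c_0-2\eta\le c\le c_0-\eta$, then (D.7) gives $r\ge r_1$. Therefore $\lambda(-r,c)\ge\lambda(-r_1,c_0-2\eta)=1$, which proves the first assertion.

If $0\le c_0-c\le\eta e^{-\tau}/9$, then (D.8) and (D.2) give

$$\rho(J(c))\le\lambda(-r_1e^{-\tau/k},c)\le1+4\eta-\frac{pr_1}2(1-e^{-\tau/k})\le1+4\eta-\frac{pr_1\tau}{4k}.$$

Since $(3k)^{1/k}\le\sqrt6$ and $\eta_0^{1/k}\ge\sqrt{\eta_0}=g/48$,

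$$pr_1=g\Big(\frac{\tau\eta_0}{3k}\Big)^{1/k}p^{k/(k-1)}\ge\frac{48}{\sqrt6}\,\eta_0\,p^{k/(k-1)}>\frac{16k\eta}{\tau}.$$

Thus $\rho(J(c))<1$, which proves the second assertion. ∎

**Proof of Theorem 1.** Choose

$$a=\tfrac13\min\{M,\tfrac12\},\qquad p=p_0\varepsilon,\qquad k=\min\{n-1,\lfloor\log(1/p)\rfloor\}.$$

Because $p_0\le1/8$, we have $\lfloor\log(1/p)\rfloor\ge\log(1/\varepsilon)+1$. It follows that $k\ge2$ and

$$\tfrac23h\le k\le\big(1+\log(1/p_0)\big)h,\qquad\varepsilon^{1/(k-1)}\ge e^{-1}\varepsilon^{1/(n-2)}.$$

Apply Lemma D with $\tau'=\min\{\tau,k\}$, which lies in $[2\tau/3,\tau]$.

Put $s=\min\{1,2m\}\in[m,2m]$, and replace the resulting pair $(P,Q)$ by

$$\big((1-s)I+sP,\ s^2Q\big).$$

The new row sums are at most $1-s+3as=M$, and the new couplings are at most $8pm^2\le q$. This is therefore an $(n,M,q)$-system.

By (1), its eigenvalues at memory strength $1-s+sc$ are $1-s+s\lambda$, where $\lambda$ runs over the old eigenvalues at $c$. This map sends the open unit disk into itself and $[1,\infty)$ into itself. Both intervals of Lemma D thus persist, with lengths $s\eta$ and $s\eta e^{-\tau'}/9$. Finally,

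$$s\eta\ge m\,\eta_0\,\frac{\tau'}k\,p_0^2\,\varepsilon^{1+1/(k-1)}\ge9\kappa\,\frac{\tau\ell}h$$

for some $\kappa>0$ depending only on $a$. Both length bounds follow. ∎

## Appendix E: Exact Thresholds

**Reversible networks.** A positive diagonal similarity makes $P$ symmetric and leaves $Q$ unchanged. Pairing the matrix on the right of (1) with a unit null vector gives

$$(\lambda-c)(\lambda-\mu)+\hat q=0,\qquad\mu\in[-M,M],\quad0<\hat q\le q.$$

A nonreal root requires $|c-\mu|<2\sqrt q<m$. Then $c<1$, and $|\lambda|^2=c\mu+\hat q\le M+q<1$. A real root $\lambda\le-1$ is impossible, since both factors would be negative.

So the system is unstable exactly when, for some real $\lambda\ge1$, the number $c$ is an eigenvalue of

$$F(\lambda)=\lambda I+Q^{1/2}(\lambda I-P)^{-1}Q^{1/2}.$$

This matrix is symmetric and satisfies $F'(\lambda)\succeq(1-\varepsilon)I$. Its smallest eigenvalue thus increases continuously from the stated $c^\star$ to infinity. Hence the unstable set is $[c^\star,\infty)$.

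**Equal reactivities.** If $Q=\hat qI$, then (1) factors into quadratics $(\lambda-c)(\lambda-\mu)+\hat q$, where $\mu$ runs over the eigenvalues of $P$. Such a quadratic has the root $e^{i\phi}$ exactly when

$$c=e^{i\phi}+\hat q/(e^{i\phi}-\mu).$$

For $c>0$ this requires $|c-e^{i\phi}|\le\delta<1/4$, so $|\sin\phi|<1/4$ and $\cos\phi>0$. On that arc, the imaginary part of the right side has derivative at least $\cos\phi-\varepsilon>0$. Hence at most one $c>0$ gives a root on the unit circle.

Each quadratic is stable for small $c$ and unstable for large $c$. Its stable set is therefore an interval $(0,c_\mu)$, and $\mathcal S$ is the intersection of these intervals.

**At most two agents.** Either $W$ is reversible or $P$ is triangular. In the triangular case, (1) again factors into scalar quadratics and the preceding argument applies. This proves Proposition 4. ∎
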